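\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{Depth Separation Outside a Set of Small Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely proved that a depth two ReLU network with exponentially bounded weights needs $2^{\Omega(d\log d)}$ neurons to approximate $\sin(\pi d^3\inner{\x,\x'})$ in $L^2(\sphere^{d-1}\times\sphere^{d-1})$. We show that this bound cannot be extended to classification error, or to networks whose output is clipped. Under every distribution, $2^{O(\sqrt d\log d)}$ neurons approximate this function on $99\%$ of the inputs, and this is optimal among networks with a permutation symmetric hidden layer. At high frequencies the dimension leaves the exponent altogether: for fixed $d$, the optimal width for $\sin(\pi\lambda\inner{\x,\x'})$ is $\lambda^{1+o(1)}$, against $\lambda^{\Omega(d)}$ in $L^2$. For an arbitrary $L$-Lipschitz function of $\inner{\x,\x'}$, width $(dL)^{O(\sqrt{d\log d})}$ suffices.
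\end{abstract}

\section{Introduction and main result}
A second hidden layer can reduce the width of a neural network exponentially \cite{martens,eldan,daniely}. Separations of this kind are now known for non-radial targets \cite{venturi}, for targets with a constant Lipschitz bound \cite{srv}, under the Gaussian measure \cite{bortolotto}, and on compact domains with no bound on the weights \cite{safran,zhu}. These separations over real inputs are all stated for the square loss, which heavily penalizes a network that is rarely wrong but then very wrong. We ask how much of the separation remains if the network may be arbitrary on a set of small probability. This is the relevant question when the output is thresholded or clipped.

We study it for the inner product functions $g(\inner{\x,\x'})$ of Daniely \cite{daniely}. His theorem stands out in that the lower bound grows like a power $\Omega(d)$ of the frequency of $g$. This is how he obtains $2^{\Omega(d\log d)}$, where earlier papers obtained $2^{\Omega(d)}$.

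We show that both the exponential bound and its growth with the frequency depend on the loss. Once a small set is discarded, the power $d$ drops to $O(\sqrt{d\log d})$ for every Lipschitz $g$. For the sine function, which is the main example in \cite{daniely}, it drops at high frequencies to $1+o(1)$. The latter bound is optimal. For the sine function at frequency $d^3$ we prove a matching lower bound for networks with a symmetric hidden layer. We do not prove that bound without the symmetry assumption, nor do we claim that the bound for general $g$ is optimal.

The closest earlier results are Boolean. Aspnes, Beigel, Furst and Rudich \cite{abfr} showed that the sign of a polynomial of degree $O(\sqrt d)$ can agree with parity on most of the cube, because a sum of $d$ random bits is concentrated. Alman and Williams \cite{aw15,aw17} used concentration to bound the probabilistic rank of inner product mod $2$, and Bindua et al.\ \cite{bindua} adapted their argument to approximate sign-rank. (For lower bounds on that function at constant error, which we do not use, see \cite{ph,pp}.) We take the concentration idea from these papers. Applied to the $d$ coordinates, it gives width $\lambda^{O(\sqrt d)}$ at frequency $\lambda\ge d$. To reach $\lambda^{1+o(1)}$, and to treat general $g$ at all frequencies, we apply it to the \emph{digits} of the coordinates, and use a randomized rounding to keep the cost of reading a digit small. The splitting of a bilinear phase by digits is the one behind the fast Fourier transform. Dvir and Liu \cite{dvir} proved that Fourier matrices are not rigid in a different regime, with far fewer errors and nearly full rank.

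Let $\Omega$ be the set of pairs $\z=(\x,\x')\in\reals^d\times\reals^d$ with $\|\x\|,\|\x'\|\le1$. It contains $\sphere^{d-1}\times\sphere^{d-1}$. A \emph{depth-$2$ $\sigma$-network of width $r$} is a function
\[
N(\z)=c_0+\sum_{j=1}^r c_j\,\sigma\big(\inner{\w_j,\x}+\inner{\w'_j,\x'}+\beta_j\big).
\]
Its \emph{weights are at most $B$} if all its scalar parameters lie in $[-B,B]$. A \emph{ReLU network} has $\sigma(s)=\max(s,0)$. We say that $N$ \emph{$\epsilon$-approximates $F$ in probability} w.r.t.\ a distribution $\cd$ if
\[
\Pr_{\z\sim\cd}\big(|N(\z)-F(\z)|>\epsilon\big)\le\epsilon .
\]
If $|F|\le1$, clipping such an $N$ to $[-1,1]$ gives mean squared error at most $5\epsilon$. We write $F_\lambda(\z)=\sin(\pi\lambda\inner{\x,\x'})$. Logarithms are natural, and $C,c>0$ denote universal constants whose values may change between occurrences.

\begin{theorem}[main]\label{thm:main}
Let $d\ge2$, let $0<\epsilon\le\frac14$, and let $\cd$ be any distribution on $\Omega$.
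\begin{enumerate}
\item Let $\lambda\ge1$, $n=\log(d\lambda/\epsilon)$ and $t=\log(1/\epsilon)$. Then $F_\lambda$ is $\epsilon$-approximated in probability by a depth-$2$ ReLU network whose width and weights are at most
\[
\lambda\cdot\exp\Big(C\sqrt{d\,n\,t\,\log(dn/t)}\Big).
\]
\item Let $g:[-1,1]\to[-1,1]$ be $L$-Lipschitz, with $L\ge1$. Then $g(\inner{\x,\x'})$ is $\epsilon$-approximated in probability by a depth-$2$ ReLU network whose width and weights are at most
\[
(dL/\epsilon)^{C\sqrt{d\log d}} .
\]
\end{enumerate}
\end{theorem}

Taking $\cd$ to be supported on $\{\x=\x'\}$ gives the same bounds for the radial functions $g(\|\x\|^2)$.

Our lower bounds hold already for classification. Let $\sign(s)$ be $1$ for $s>0$ and $-1$ otherwise, and let
\[
\err_\lambda(N)=\Pr\big(\sign N(\z)\ne\sign F_\lambda(\z)\big),\qquad \z\text{ uniform on }\sphere^{d-1}\times\sphere^{d-1}.
\]
For $d\ge3$ and $\lambda\ge\sqrt d$, an $\epsilon$-approximation of $F_\lambda$ in probability w.r.t.\ this distribution has $\err_\lambda\le3\epsilon$ (Lemma \ref{lem:margin}). Call a network \emph{symmetric} if its set of hidden weight vectors $(\w_j,\w_j')$ is closed under applying the same permutation to the coordinates of $\w$ and of $\w'$. Its biases and output weights are unconstrained.

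\begin{theorem}\label{thm:lower}
The following hold with no bound on the weights.
\begin{enumerate}
\item For $d\ge3$, every depth-$2$ ReLU network of width $r$ has $\err_\lambda\ge\frac12-(3r+2)\sqrt d/\lambda$.
\item Let $d$ be large enough, $\lambda=d^3$ and $\frac1d\le\epsilon\le\frac14$. For every Borel function $\sigma$, a symmetric depth-$2$ $\sigma$-network with $\err_\lambda\le\epsilon$ has width at least $d^{\,c\sqrt{d\log(1/\epsilon)}}$. There is such a ReLU network of width at most $d^{\,C\sqrt{d\log(1/\epsilon)}}$.
\end{enumerate}
\end{theorem}

\begin{example}
Take $\lambda=d^3$ and $\epsilon=0.01$. By \cite{daniely}, a depth-$2$ ReLU network with weights at most $2^d$ needs width $2^{\Omega(d\log d)}$ to approximate $F_\lambda$ in $L^2$ to a small constant error. By Theorem \ref{thm:main}, a network with width and weights $2^{O(\sqrt d\log d)}$ is within $0.01$ of $F_\lambda$ on $99\%$ of $\sphere^{d-1}\times\sphere^{d-1}$.
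\end{example}

\begin{example}
Fix a large $d$ and $\epsilon=0.01$, and let $\lambda\to\infty$. In $L^2$, the bound of \cite{daniely} for width $r$ and weights at most $B$ reads $rB^2=\Omega_d(\lambda^{d/2-1})$. In probability, $r,B\le\lambda^{1+o(1)}$ suffice, and $r=\Omega_d(\lambda)$ is necessary. So up to a factor $\lambda^{o(1)}$, depth $2$ achieves the width $O(d^2\lambda)$ of the depth-$3$ network in \cite{daniely}. The optimal width remains $\lambda^{1+o(1)}$ for growing $d$, as long as $d\log d=o(\log\lambda)$.
\end{example}

The method also applies to other targets. By Corollary \ref{cor:depth3}, any depth-$3$ ReLU network of polynomial width and weights whose first layer uses $O(d)$ directions is approximated in probability at depth $2$ with width $2^{O(\sqrt d\log^2d)}$. After rescaling the inputs, this includes the two networks of \cite[Theorem 2.1]{zhu}, which need width $2^{\Omega(d)}$ in $L^2$.

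\section{Proofs}
We write $\chi(s)=e^{2\pi i s}$. The plan for the upper bound is as follows. We split the phase $\lambda\inner{\x,\x'}$ into $m$ terms, one for each digit of each coordinate. As $\chi$ has period $1$, each term can be shifted at random and reduced modulo $1$. The reduced terms usually sum to $O(\sqrt m)$, and on that range $\chi$ is close to a polynomial of degree $O(\sqrt m)$. Each monomial of this polynomial involves only $O(\sqrt m)$ digits, and therefore has a small Fourier norm.

\subsection{Some Facts on Fourier Series}
Fix $W\ge1$. For a countable, absolutely convergent sum $f(\z)=\sum_\xi\hat f_\xi\,\chi(\inner{\xi,\z})$ with frequencies $\xi\in\reals^{2d}$, let
\[
\|f\|_W=\sum_\xi|\hat f_\xi|\,\big(1+\|\xi\|/W\big).
\]
The triangle inequality for frequencies gives $\|f_1f_2\|_W\le\|f_1\|_W\|f_2\|_W$.

\begin{lemma}\label{lem:periodic}
Let $\psi$ be a $C^2$ function on $\reals$ with period $p\ge1$, let $\|\omega\|\le W$ and let $\tau\in\reals$. Then $\|\psi(\inner{\omega,\cdot}+\tau)\|_W\le\|\psi\|_\infty+p^2\|\psi''\|_\infty$.
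\end{lemma}
\begin{proof}
Write $\psi(s)=\sum_{\nu\in\ints}\hat\psi_\nu\chi(\nu s/p)$. The norm is at most $|\hat\psi_0|+2\sum_{\nu\ne0}|\nu||\hat\psi_\nu|$. By Cauchy--Schwarz and Parseval,
\[
\sum_{\nu\ne0}|\nu||\hat\psi_\nu|\le\frac{\pi}{\sqrt3}\Big(\sum_\nu\nu^4|\hat\psi_\nu|^2\Big)^{1/2}\le\frac{\pi}{\sqrt3}\cdot\frac{p^2}{4\pi^2}\|\psi''\|_\infty.\qedhere
\]
\end{proof}

The next lemma is the sampling argument of Maurey and Barron \cite{barron}. It matters that the bound is only linear in $W$.

\begin{lemma}\label{lem:sample}
Let $\|f\|_W\le A$ with $A\ge1$, let $0<\epsilon<1$, and let $\cd$ be a distribution on $\Omega$. Then $\operatorname{Re}f$ is $\epsilon$-approximated in probability by a depth-$2$ ReLU network with width and weights at most $CW(A/\epsilon)^4$. Each hidden weight vector is a multiple of a frequency of $f$.
\end{lemma}
\begin{proof}
Assume $f\ne0$. Draw $\xi$ with probability $|\hat f_\xi|(1+\|\xi\|/W)/\|f\|_W$ and put
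\[
\phi_\xi(\z)=\frac{\|f\|_W}{1+\|\xi\|/W}\cos\big(2\pi\inner{\xi,\z}+\arg\hat f_\xi\big).
\]
Then $\E\phi_\xi=\operatorname{Re}f$ and $|\phi_\xi|\le A$. By Chebyshev's inequality and Fubini's theorem, some average of $\lceil4A^2/\epsilon^3\rceil$ such functions is within $\epsilon/2$ of $\operatorname{Re}f$ outside a set of probability $\epsilon$.

On $\Omega$, each $\phi_\xi$ with $\xi\ne0$ is a $2\pi AW$-Lipschitz function of $\inner{\xi/\|\xi\|,\z}\in[-2,2]$. Linear interpolation at $CAW/\epsilon$ equally spaced points approximates it within $\epsilon/2$. The interpolant is a constant of size at most $A$ plus one ReLU for each point, with bias at most $2$ and coefficient at most $4\pi AW$ in absolute value. The average of the interpolants is the required network.
\end{proof}

\subsection{Main Result}
Let $\Psi:\Omega\to\reals$ be continuous and let $p\ge2$ be an integer. An \emph{$(m,p,W,\epsilon)$-expansion} of $\Psi$ consists of
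\begin{itemize}
\item vectors $\omega_1,\dots,\omega_m\in\reals^{2d}$ of norm at most $W$, and
\item affine functions $\theta_j^{a,a'}:\reals^{2d}\to\reals$, for $1\le j\le m$ and $a,a'\in\ints$, which depend on $a,a'$ only modulo $p$ and whose gradients have norm at most $W$.
\end{itemize}
We require that for every $\z\in\Omega$, and for \emph{all} integers $X_1,\dots,X_m$ with $|X_j-\inner{\omega_j,\z}|\le2$,
\begin{equation}\label{eq:expansion}
\Big|\Psi(\z)-\sum_{j=1}^m\theta_j^{X_{j-1},X_j}(\z)\Big|\le\epsilon,\qquad\text{where }X_0=0 .
\end{equation}
All our upper bounds come from the following theorem. Its norm bound does not depend on $W$.

\begin{theorem}\label{thm:key}
Let $0<\epsilon\le\frac14$ and $t=\log(1/\epsilon)$. Suppose that $\Psi$ has an $(m,p,W,\epsilon)$-expansion with $m\ge t$. Then for every distribution $\cd$ on $\Omega$ there is $f$ with
\[
\|f\|_W\le(pm/t)^{C\sqrt{mt}}\qquad\text{and}\qquad\Pr_{\z\sim\cd}\big(|f(\z)-\chi(\Psi(\z))|>8\epsilon\big)\le\epsilon .
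\]
Each frequency of $f$ is a linear combination of at most $C\sqrt{mt}$ of the vectors $\omega_j$ and $\nabla\theta_j^{a,a'}$.
\end{theorem}
\begin{proof}
Put $T=\sqrt{mt}$, $k=\lceil750T\rceil$ and $\eta=T/(4m)$. Then $T\ge t>1$ and $\eta\le\frac14$.

\medskip\noindent\emph{Soft rounding.}
Rescale a fixed smooth probability density supported in $[-1,1]$ to $[-\eta,\eta]$, and let $\rho$ be its convolution with the indicator of $[-\frac12,\frac12]$. Then
\[
\rho\ge0,\qquad\sum_{\nu\in\ints}\rho(s-\nu)=1,\qquad\rho(s)=0\text{ for }|s|\ge\tfrac12+\eta,\qquad|\rho'|,|\rho''|\le C\eta^{-2}.
\]
A \emph{soft rounding} of $s\in\reals$ is a random integer that equals $\nu$ with probability $\rho(s-\nu)$. It is always within $\frac34$ of $s$. Call $s$ \emph{ambiguous} if it is within $\eta$ of $\ints+\frac12$. If $s$ is not ambiguous, its soft rounding is the nearest integer.

\medskip\noindent\emph{Construction.}
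Let $\tau_j,u_j\in[0,1)$, for $1\le j\le m$, be shifts that we choose later. Given $\z\in\reals^{2d}$, let $X_0=0$ and let $X_1,\dots,X_m$ be independent soft roundings of the numbers $\inner{\omega_j,\z}+\tau_j$. Put
\[
s_j=\theta_j^{X_{j-1},X_j}(\z)+u_j .
\]
Given $X$, let $Y_1,\dots,Y_m$ be independent soft roundings of $s_1,\dots,s_m$. Put $Z_j=s_j-Y_j$ and $Z=\sum_jZ_j$, and define
\[
f(\z)=\chi\Big(-\sum_ju_j\Big)\sum_{h=0}^{k-1}\frac{(2\pi i)^h}{h!}\;\E_{X,Y}Z^h .
\]
The expectation is over the roundings only, with the shifts held fixed.

\medskip\noindent\emph{Accuracy.}
Fix $\z\in\Omega$. Say that the shifts are \emph{good for $\z$} if $|Z|\le16T$ for every possible outcome of the roundings. In that case the Taylor polynomial above differs from $\chi(Z)$ by at most
\[
\frac{(2\pi|Z|)^k}{k!}\le\Big(\frac{32\pi eT}{k}\Big)^k\le e^{-k}\le\epsilon .
\]
Since the $Y_j$ are integers, $\chi(Z-\sum_ju_j)=\chi\big(\sum_j\theta_j^{X_{j-1},X_j}(\z)\big)$. As $|X_j-\inner{\omega_j,\z}|\le\frac74$, \eqref{eq:expansion} shows that this is within $2\pi\epsilon$ of $\chi(\Psi(\z))$. So good shifts give $|f(\z)-\chi(\Psi(\z))|\le8\epsilon$.

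Now draw the shifts uniformly and independently. Let $s_j^*,Z_j^*,Z^*$ be the values obtained when every rounding is to the nearest integer. Conditioning on $\tau$ shows that the $2m$ numbers $\inner{\omega_j,\z}+\tau_j$ and $s_j^*$ are independent and uniform modulo $1$. Hence the $Z_j^*$ are independent and uniform on $[-\frac12,\frac12]$. Also, the number $V$ of ambiguous numbers among these $2m$ is binomial with mean $4m\eta=T$.

In every outcome, $Z_j=Z_j^*$ unless one of $\inner{\omega_j,\z}+\tau_j$, $s_j^*$ and (for $j>1$) $\inner{\omega_{j-1},\z}+\tau_{j-1}$ is ambiguous. This happens for at most $2V$ indices $j$, and $|Z_j-Z_j^*|\le\frac54$ always holds. Therefore
\[
|Z|\le|Z^*|+\tfrac52V\qquad\text{in every outcome.}
\]
By Hoeffding's inequality, $\Pr(|Z^*|>T)\le2e^{-2t}\le\epsilon/2$. By Chernoff's bound, $\Pr(V\ge6T)\le2^{-6T}\le\epsilon/2$. Thus the shifts are good for $\z$ with probability at least $1-\epsilon$. By Fubini's theorem we can fix shifts that are good for all $\z$ outside a set of $\cd$-probability at most $\epsilon$.

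\medskip\noindent\emph{Norm.}
For $a\in\ints/p\ints$ and $h\ge1$ define
\[
\rho_a(s)=\sum_{\nu\equiv a\ (\mathrm{mod}\ p)}\rho(s-\nu),\qquad\psi_h(s)=\sum_{\nu\in\ints}\rho(s-\nu)(s-\nu)^h .
\]
These functions have period $p$ and are bounded by $1$. At any $s$, only the terms with $|s-\nu|\le\frac34$ contribute, and there are at most two of them. Since $h^2(3/4)^h$ is bounded, the second derivatives are at most $C\eta^{-2}$, uniformly in $h$.

Expand $Z^h$ into $m^h$ monomials $\prod_{j\in J}Z_j^{h_j}$, where $h_j\ge1$ and $\sum_{j\in J}h_j=h$. For one monomial let $I=(J\cup(J-1))\setminus\{0\}$. Conditioning on the residues of $(X_j)_{j\in I}$ gives, with $a_0=0$,
\[
\E_{X,Y}\prod_{j\in J}Z_j^{h_j}=\sum_{a\in(\ints/p\ints)^I}\ \prod_{j\in I}\rho_{a_j}\big(\inner{\omega_j,\z}+\tau_j\big)\prod_{j\in J}\psi_{h_j}\big(\theta_j^{a_{j-1},a_j}(\z)+u_j\big).
\]
The right side has at most $p^{2h}$ terms, each with at most $3h$ factors. This proves the claim on the frequencies. By Lemma \ref{lem:periodic}, each factor has norm at most $Cp^2\eta^{-2}$. So the right side has norm at most $R^h$, where $R=Cp^8\eta^{-6}$. Hence
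\[
\|f\|_W\le\sum_{h<k}\frac{(2\pi mR)^h}{h!}\le\max\Big(1,\frac{2\pi mR}{k}\Big)^k\sum_{h<k}\frac{k^h}{h!}\le e^k\max\Big(1,\frac{2\pi mR}{k}\Big)^k .
\]
As $m/k\le\sqrt{m/t}$, $\eta^{-1}=4\sqrt{m/t}$ and $pm/t\ge2$, this is at most $(pm/t)^{C\sqrt{mt}}$.
\end{proof}

We next show that the inner product has a short expansion with a small modulus. For odd $p$, let $[a]$ denote the integer of least absolute value that is congruent to $a$ modulo $p$.

\begin{lemma}\label{lem:digits}
Let $0<\epsilon\le\frac14$ and $\alpha\in\reals$, and let $b\ge2$ and $\ell\ge1$ be integers with $b^\ell\ge2d|\alpha|/\epsilon$. Then $\alpha\inner{\x,\x'}$ has a $(d\ell,\,6b+1,\,b^\ell,\,\epsilon)$-expansion in which every $\omega_j$ and every gradient has at most one nonzero coordinate.
\end{lemma}
\begin{proof}
Index the terms by pairs $(i,l)$ with $1\le i\le d$ and $1\le l\le\ell$, in lexicographic order. Set $p=6b+1$ and
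\[
\inner{\omega_{i,l},\z}=b^lx_i,\qquad\theta_{i,1}^{a,a'}(\z)=\alpha b^{-1}[a']\,x_i',\qquad\theta_{i,l}^{a,a'}(\z)=\alpha b^{-l}[a'-ba]\,x_i'\quad(l\ge2).
\]
The gradients have norm at most $3|\alpha|\le b^\ell$. Suppose that $|X_{i,l}-b^lx_i|\le2$ for all $i,l$. Then $|X_{i,1}|\le b+2\le3b$ and $|X_{i,l}-bX_{i,l-1}|\le2b+2\le3b$, so the brackets have no effect. The sum over $l$ therefore telescopes to $\alpha b^{-\ell}X_{i,\ell}\,x_i'$. This is within $2|\alpha|b^{-\ell}\le\epsilon/d$ of $\alpha x_ix_i'$. Summing over $i$ gives \eqref{eq:expansion}.
\end{proof}

\begin{corollary}\label{cor:mode}
Let $d\ge2$, $\lambda\ge1$ and $0<\epsilon\le\frac14$. Put
\[
n=\log(d\lambda/\epsilon),\qquad t=\log(1/\epsilon),\qquad K=\sqrt{dnt\log(dn/t)} .
\]
There is $W\le\lambda e^{CK}$ with the following property. For every $|\alpha|\le\lambda/2$ and every $\cd$, there is $f$ with $\|f\|_W\le e^{CK}$ that is within $8\epsilon$ of $\chi(\alpha\inner{\x,\x'})$ outside a set of probability $\epsilon$. Each frequency of $f$ has at most $C\sqrt{dnt/\log d}$ nonzero coordinates.
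\end{corollary}
\begin{proof}
Let $q=dn/t\ge d$. Then $K=t\sqrt{q\log q}\ge\max(t,\log q)$. Take
\[
b=\lceil q\rceil,\qquad\ell=\lceil n/\log b\rceil,\qquad m=d\ell,\qquad W=b^\ell .
\]
Then $d\lambda/\epsilon\le W\le bd\lambda/\epsilon\le\lambda e^{CK}$, so Lemma \ref{lem:digits} applies. Since $\log b\le q$, we have $m\ge tq/\log b\ge t$, so Theorem \ref{thm:key} applies too. Since $\log b\le\log(2dn)\le2n$, we have $m\le3dn/\log b$. In particular $(6b+1)m/t\le35b^2$. Hence
\[
\log\|f\|_W\le C\sqrt{mt}\,\log b\le C\sqrt{dnt\log b}\le CK .
\]
Each frequency has at most $C\sqrt{mt}\le C\sqrt{dnt/\log d}$ nonzero coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For part 1, apply Corollary \ref{cor:mode} with $\alpha=\lambda/2$, and then Lemma \ref{lem:sample} to $-if$, both with $\epsilon/9$ in place of $\epsilon$. This replacement increases $K$ by at most a constant factor. The resulting network is within $\epsilon$ of $F_\lambda$ outside a set of probability $2\epsilon/9$. Its width and weights are at most $\lambda e^{CK}$.

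For part 2, extend $g$ by reflection to an $L$-Lipschitz function of period $4$. By Jackson's theorem, it is uniformly within $\epsilon/2$ of a trigonometric polynomial $\sum_{|\nu|\le J}\gamma_\nu\chi(\nu s/4)$ with $J=\lceil CL/\epsilon\rceil$. Necessarily $|\gamma_\nu|\le2$. For each $\nu$, let $f_\nu$ be given by Corollary \ref{cor:mode} with $\alpha=\nu/4$, $\lambda=J$, and $\epsilon'=\epsilon/(200dJ)$ in place of $\epsilon$. For these parameters $n\le2t$, so
\[
K\le C\sqrt{d\log d}\,\log(dL/\epsilon).
\]
Let $f=\sum_\nu\gamma_\nu f_\nu$. Then $\|f\|_W\le6Je^{CK}$, where $W\le Je^{CK}$. Outside a set of probability $3J\epsilon'\le\epsilon/4$, the function $f$ is within $\epsilon/2+48J\epsilon'\le3\epsilon/4$ of $g(\inner{\x,\x'})$. Lemma \ref{lem:sample} with accuracy $\epsilon/4$ completes the proof.
\end{proof}

\subsection{Lower bounds for the sine function}
In this subsection $d\ge3$ and $\z$ is uniform on $\sphere^{d-1}\times\sphere^{d-1}$. The law $\mu_d$ of $\inner{\x,\x'}$ has density proportional to $(1-s^2)^{(d-3)/2}$ on $[-1,1]$. This density is at most $\sqrt d$, and its superlevel sets are intervals. Thus there are intervals $I_y$, possibly empty, such that
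\begin{equation}\label{eq:layers}
\int\phi\,d\mu_d=\int_0^{\sqrt d}\int_{I_y}\phi(s)\,ds\,dy\qquad\text{for all bounded measurable }\phi .
\end{equation}

\begin{lemma}\label{lem:margin}
If $\lambda\ge\sqrt d$ and $N$ $\epsilon$-approximates $F_\lambda$ in probability, then $\err_\lambda(N)\le3\epsilon$.
\end{lemma}
\begin{proof}
The set $\{s:|\sin(\pi\lambda s)|\le\epsilon\}$ has period $1/\lambda$ and fills at most an $\epsilon$ fraction of each period. So it meets an interval $I$ in length at most $\epsilon(|I|+1/\lambda)$. By \eqref{eq:layers}, $\Pr(|F_\lambda|\le\epsilon)\le\epsilon(1+\sqrt d/\lambda)\le2\epsilon$. The signs of $N$ and $F_\lambda$ agree wherever $|N-F_\lambda|\le\epsilon<|F_\lambda|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 1]
We count oscillations, as in \cite{telgarsky}. Write $\x=s\x'+\sqrt{1-s^2}\,\bv$, where $\bv$ is a unit vector orthogonal to $\x'$. Then $s\sim\mu_d$ is independent of $(\x',\bv)$. Fix $(\x',\bv)$, so that $\x$ moves on a half circle. An affine function either vanishes identically on the half circle or has at most two zeros there. So the half circle splits into at most $2r+1$ arcs on which $N$ is affine, and into at most $6r+3$ arcs in whose interiors $\sign N$ is constant.

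The Lebesgue integral of $\sign\sin(\pi\lambda s)$ over any interval is at most $1/\lambda$ in absolute value. By \eqref{eq:layers}, its $\mu_d$-integral over any interval is at most $\sqrt d/\lambda$ in absolute value. Hence
\[
1-2\err_\lambda(N)=\E\big[\sign N\cdot\sign F_\lambda\big]\le(6r+3)\sqrt d/\lambda .\qedhere
\]
\end{proof}

For part 2 we embed parity in $F_\lambda$ and use the following known bound.

\begin{lemma}[\cite{abfr}]\label{lem:abfr}
Let $Q$ be a polynomial of degree less than $k\le M$ on $\{0,1\}^M$, and let $P(y)=\pm(-1)^{y_1+\dots+y_M}$. Then $\sign Q\ne P$ on at least a $\Pr\big(\mathrm{Bin}(M,\frac12)\le\frac{M-k}2\big)$ fraction of the cube.
\end{lemma}
\begin{proof}
After subtracting a small positive constant, $Q$ has the same signs and no zeros. If the error set were smaller than claimed, some nonzero multilinear $G$ of degree at most $(M-k)/2$ would vanish on it. Then $\sum_yP(y)Q(y)G(y)^2>0$. But $QG^2$ has degree less than $M$, so it is orthogonal to $P$.
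\end{proof}

\begin{lemma}\label{lem:sparse}
There is a universal $c_0\in(0,1)$ such that the following holds for large $d$. Let $\lambda\ge d^2$, $\frac1d\le\epsilon\le\frac14$ and $k=\lfloor c_0\sqrt{d\log(1/\epsilon)}\rfloor$. Let $N$ be a depth-$2$ $\sigma$-network, of any width, in which each $\w_j$ is constant outside a set of fewer than $k$ coordinates. Then $\err_\lambda(N)>\epsilon$.
\end{lemma}
\begin{proof}
Below, $o(1)$ refers to $d\to\infty$ and is uniform in the other parameters. Let $M=\lfloor d/6\rfloor$ and choose $2M$ disjoint triples of coordinates. Let $H_i$ be the plane of vectors that are supported on the $i$-th triple and sum to zero, and let $\Pi_i$ be the orthogonal projection onto $H_i$. Each $\w_j$ is orthogonal to all but fewer than $k$ of these planes.

Condition on $\x'$, on the norms $\|\Pi_i\x\|$, and on $\x-\sum_i\Pi_i\x$. The angles $\varphi_i$ from $\Pi_i\x'$ to $\Pi_i\x$ are then independent and uniform, and
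\[
\lambda\inner{\x,\x'}=\text{const}+\sum_{i=1}^{2M}\kappa_i\cos\varphi_i,\qquad\kappa_i=\lambda\|\Pi_i\x\|\,\|\Pi_i\x'\| .
\]
Since $\mu_d$ has density at most $\sqrt d$, each of the two norms is below $d^{-3/4}$ with probability at most $2d^{-1/4}$. So for each $i$ we have $\kappa_i\ge\sqrt d$ with probability $1-o(1)$.

For a uniform angle $\varphi$, the variable $\cos\varphi$ has a density. Hence its total variation distance from $\cos\varphi+1/\kappa$ tends to $0$ as $\kappa\to\infty$. We can therefore draw pairs $(\varphi_i^0,\varphi_i^1)$, conditionally independent over $i$ and with uniform marginals, such that each of the events
\begin{equation}\label{eq:flip}
\kappa_i\cos\varphi_i^1=\kappa_i\cos\varphi_i^0+1
\end{equation}
has overall probability $1-o(1)$. For $y\in\{0,1\}^{2M}$ let $\x^y$ be the point with angles $\varphi_i^{y_i}$. For each $y$, the pair $(\x^y,\x')$ is uniform on $\sphere^{d-1}\times\sphere^{d-1}$. So $\err_\lambda(N)$ is the expected fraction of $y$ at which $N$ errs.

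By Markov's inequality, with probability $1-o(1)$ at least $M$ indices satisfy \eqref{eq:flip}. In that case leave $M$ of these bits free and fix the other bits arbitrarily. Flipping a free bit negates $F_\lambda(\x^y,\x')$, which is almost surely nonzero. Each neuron depends on fewer than $k$ bits, so $N(\x^y,\x')$ is a polynomial in $y$ of degree less than $k$. By Lemma \ref{lem:abfr},
\[
\err_\lambda(N)\ge(1-o(1))\Pr\Big(\mathrm{Bin}(M,\tfrac12)\le\tfrac{M-k}2\Big).
\]
For large $M$ and $k\le M/5$, the standard lower bound on binomial tails shows that this probability is at least $\frac13e^{-Ck^2/M}$. For small enough $c_0$ this is at least $\frac13\epsilon^{1/10}$. Since $\epsilon^{9/10}\le4^{-9/10}<0.3$, we get $\err_\lambda(N)>\epsilon$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 2]
The lower bound uses an orbit count of the kind familiar from symmetric circuits \cite{anderson}. Let $k$ be as in Lemma \ref{lem:sparse}, so that $k\le d^{2/3}\le d/3$. If $\err_\lambda(N)\le\epsilon$, the lemma gives a vector $\w_j$ that takes no value more than $d-k$ times.

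Some union $U$ of level sets of this vector has $k\le|U|\le d-k$. Indeed, take a single level set if one has size at least $k$. Otherwise, add level sets until the size first reaches $k$, at which point it is below $2k$. Permutations that send $U$ to different sets send $\w_j$ to different vectors. So a symmetric network has width at least
\[
\binom d{|U|}\ge\binom dk\ge(d/k)^k\ge d^{k/3}.
\]

For the upper bound, take the network from the proof of Theorem \ref{thm:main}, part 1, with accuracy $\epsilon/3$. By Lemma \ref{lem:margin} it has $\err_\lambda\le\epsilon$. Here $n\le C\log d$, so its width is at most $d^{C\sqrt{d\log(1/\epsilon)}}$. By Corollary \ref{cor:mode} and Lemma \ref{lem:sample}, each hidden weight vector has at most $C\sqrt{d\log(1/\epsilon)}$ nonzero coordinates. Its orbit therefore has size at most $d^{C\sqrt{d\log(1/\epsilon)}}$. Add the missing members of each orbit, with output weight zero.
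\end{proof}

\subsection{Other depth three networks}
Following \cite{daniely}, a depth-$3$ ReLU network of width $r$ with weights at most $B$ has two hidden layers of at most $r$ neurons each and an affine output, with all parameters in $[-B,B]$.

\begin{corollary}\label{cor:depth3}
Let $F:\Omega\to\reals$ be such a network, with $B\ge1$, and suppose that its first-layer weight vectors lie on $m\le r$ lines through the origin. Let $0<\epsilon\le\frac14$ and $S=drB/\epsilon$. Then, w.r.t.\ any distribution on $\Omega$, $F$ is $\epsilon$-approximated in probability by a depth-$2$ ReLU network with width and weights at most $\exp(C\sqrt m\log^2S)$.
\end{corollary}
\begin{proof}
Let $\bv_1,\dots,\bv_m$ be unit vectors spanning the lines. The input to each second-layer neuron is a sum of $S^C$-Lipschitz functions of the $\inner{\bv_j,\z}$, and is bounded by $S^C$ on $\Omega$. Apply Jackson's theorem to $\sigma$ on this range, as in the proof of Theorem \ref{thm:main}. It follows that, for a universal $C_1$, the function $F$ is within $\epsilon/2$ of a linear combination of at most $S^{C_1}$ functions $\chi(\Psi)$. The coefficients are at most $S^{C_1}$ in absolute value, and each phase has the form
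\[
\Psi(\z)=\sum_{j=1}^m\phi_j(\inner{\bv_j,\z})
\]
with $S^{C_1}$-Lipschitz functions $\phi_j:\reals\to\reals$.

Put $\epsilon'=\epsilon/(32S^{2C_1})$, $W=\lceil2mS^{C_1}/\epsilon'\rceil$ and $p=8W+1$. Take $\omega_j=W\bv_j$, and let $\theta_j^{a,a'}$ be the constant $\phi_j([a']/W)$. If $|X_j-\inner{\omega_j,\z}|\le2$, then $|X_j|\le4W$, so $[X_j]=X_j$. Hence this is an $(m,p,W,\epsilon')$-expansion of $\Psi$. If needed, pad it with zero terms to length $\lceil\log(1/\epsilon')\rceil\le C\log S$.

Theorem \ref{thm:key} now approximates each $\chi(\Psi)$ by a function of norm at most $\exp(C\sqrt m\log^2S)$. The corresponding linear combination is within $3\epsilon/4$ of $F$ outside a set of probability $\epsilon/4$. Apply Lemma \ref{lem:sample} to it with accuracy $\epsilon/4$.
\end{proof}

\end{document}
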